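# Square-Root Regret with Logarithmic Dependence on the Number of State Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent acts along a single trajectory and is given $N$ maps from histories to at most $S$ states. One map turns the interaction into a Markov decision process (MDP). Nothing is assumed about the other maps or about how observations are generated. Known regret bounds for this problem grow polynomially with $N$. We give an algorithm whose regret after $T$ steps is $(SA\kappa)^{O(S)}\sqrt{T\log(NT)}$, where $A$ is the number of actions and $\kappa$ is the condition number of the optimality equation of the MDP. The bound needs no separation between optimal and suboptimal actions and no knowledge of $\kappa$. For unichain MDPs, $\kappa$ is bounded in terms of hitting times. For large $N$, $T$ and $\kappa$ we prove a lower bound of $\kappa^{\Omega(S)}\sqrt{T\log N}$, which holds even when the diameter is at most $S$.

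## 1. Introduction

Most guarantees in reinforcement learning take the state space as given. Maillard, Munos & Ryabko (2011) made its choice part of the problem. The learner receives a set $\Phi$ of *models*, each of which summarizes the history by a state. At least one model is Markov, and the learner should earn nearly as much as an optimal policy for that model. There are no resets, and the other models may behave arbitrarily. In particular, a wrong model may predict well until its policy has been followed for a long time, and fail only then.

**Motivation.** Natural sets of models are very large, even when each model has few states. The maps computed by a network with $p$ parameters of fixed precision form a set of size $2^{O(p)}$. A bound polynomial in $|\Phi|$ is then exponential in $p$, whereas supervised learning pays only for $\log|\Phi|$. We ask whether the same price is possible here at the optimal rate $\sqrt T$.

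**Previous work.** Maillard et al. (2011) obtained regret of order $T^{2/3}$. The OMS algorithm of Maillard, Nguyen, Ortner & Ryabko (2013) improved this to order $\sqrt{|\Phi|T}$. These authors asked whether sharing information between models could give a dependence on $\log|\Phi|$. They expected that this would need structure in $\Phi$, and conjectured that $\sqrt{|\Phi|}$ is optimal. Later work treats countable sets, approximate models and the dependence on the state spaces (Nguyen et al., 2013; Ortner et al., 2014; 2019; see also Masoumian & Wright, 2024). It does not remove the polynomial price for the number of models.

Modi et al. (2020, Appendix B) showed that the sample complexity of choosing among abstractions cannot be polynomial in the size of the MDP and of order $|\Phi|^{1-\alpha}$ for any $\alpha>0$. This does not determine the dependence on $|\Phi|$ for MDPs of a given size.

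Logarithmic dependence is known under assumptions on how observations are generated, as in block MDPs (Misra et al., 2020) or with deterministic latent dynamics and mixing exogenous noise (Levine et al., 2024). With episodes of length $H$ it follows from importance weighting at a cost of $A^H$ (Kearns et al., 1999). Without episodes, the horizon in that argument has to grow with the accuracy, and the rate $\sqrt T$ is lost.

**Contribution.** We propose an algorithm, PMB (Pairwise Model Betting), with regret of order $\sqrt{T\log(|\Phi|T)}$ for every finite $\Phi$. The constant depends only on $S$, $A$ and a condition number $\kappa$ of the true MDP. The result holds uniformly over MDPs with bounded mixing time, and it applies to almost every communicating MDP. A lower bound shows that for large model sets the dependence on $T$ and $|\Phi|$ is optimal, that a factor $\kappa^{\Omega(S)}$ is necessary, and that the diameter cannot replace $\kappa$.

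The main step is Lemma 2. It shows that if two well-conditioned MDPs disagree about the long-run cost of an action, then a proportional disagreement appears in a short experiment that uses only cheap actions.

Several tools are borrowed. The discrepancy between models modifies the bisimulation metric of Ferns et al. (2004). Actions are drawn by inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Pairwise tests between hypotheses appear in Diuk et al. (2009) and Lattimore et al. (2013), and betting among partial models in Appel & Kosoy (2025). The proof of Lemma 2 uses transitivity as Hopcroft & Karp (1971) do for automata, together with a comparison argument of the kind used for viscosity solutions (Crandall et al., 1992).

**Outline.** Section 2 gives the setting and Section 3 the algorithm. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 discusses their limits.

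## 2. Setting

**Environment.** The initial history is an observation $h_1=o_1$. At time $t$ the learner chooses one of $A\ge2$ actions $a_t$, and receives a reward $r_t\in[0,1]$ and an observation $o_{t+1}$. Their law may depend arbitrarily on $(h_t,a_t)$. The next history is $h_{t+1}=(h_t,a_t,r_t,o_{t+1})$.

**State representation models.** A model $\phi$ is a measurable map from histories to a set $\mathcal S_\phi$ of at most $S$ states. It is *Markov* if there is an MDP $M(\phi)=(r,p)$ on $\mathcal S_\phi$ such that
$$\mathbb E[r_t\mid h_t,a_t]=r(\phi(h_t),a_t),\qquad \mathbb P(\phi(h_{t+1})=s'\mid h_t,a_t)=p(s'\mid\phi(h_t),a_t).$$
The conditioning is on the whole history, as in Ortner et al. (2014).

**Condition number.** Write $\mathrm{sp}(f)=\max f-\min f$ and $p_{s,a}f=\sum_{s'}p(s'|s,a)f(s')$. The Bellman operator of an MDP $M$ is $\mathsf Bf(s)=\max_a\{r(s,a)+p_{s,a}f\}$. Suppose that the optimality equation $\mathsf Bb=b+\rho$ has a solution with $\rho$ constant, as it does in communicating and in unichain MDPs (Puterman, 1994). Then $\rho$ is the optimal average reward, and $b$ is called a bias.

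The *condition number* $\kappa(M)$ is the least $\kappa\ge1$ such that
$$\mathrm{sp}(f-b)\le\kappa\,\mathrm{sp}(\mathsf Bf-f)\quad\text{for all }f.$$
It is infinite if there is no such $\kappa$ or no solution. Taking $f=0$ gives $\mathrm{sp}(b)\le\kappa(M)$.

The *gap* of an action is $g(s,a)=\rho+b(s)-r(s,a)-p_{s,a}b$. It lies in $[0,1+\kappa(M)]$. Every state has an action of gap zero, which we call optimal. Put $\mathsf B_0f(s)=\max_a\{p_{s,a}f-g(s,a)\}$. This operator is monotone, commutes with adding constants, and satisfies $\mathsf B_00=0$. Since $\mathsf B_0f=\mathsf B(b+f)-b-\rho$, the defining inequality is equivalent to
$$\mathrm{sp}(f)\le\kappa\,\mathrm{sp}(\mathsf B_0f-f)\quad\text{for all }f.\tag{1}$$

**Problem description.** The learner is given a finite set $\Phi$ containing an unknown Markov model $\phi^\star$ with $\kappa^\star=\kappa(M(\phi^\star))<\infty$. With $\rho^\star$ the optimal average reward of $M(\phi^\star)$, the regret is
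$$\Delta(\phi^\star,T)=T\rho^\star-\sum_{t=1}^Tr_t .$$

## 3. Algorithm

**High-level overview.** A *hypothesis* is a model together with an MDP on its states. Different models predict different things, so their likelihoods cannot be compared directly. Instead, PMB gives each hypothesis some wealth and lets every pair bet on every transition. All models are thus evaluated on all the data.

Actions are chosen according to the wealth-weighted average of the gaps. Exposing a wrong model may take several unpromising actions in a row. For this reason the exploration level rises after such an action and then decays.

**Details.** The inputs are $\Phi$, the horizon $T$, a confidence parameter $\delta\in(0,1)$ and a bound $\kappa\ge1$. Set
$$\lambda=\frac1{1000A},\qquad K=4\cdot10^5\,SA\kappa,\qquad\theta=K^{-(2S+1)},$$
$$L=\log\frac{4|\Phi|}{\delta}+2S^2A\log(ST)+1,\qquad\varepsilon=\min\Big\{\frac12,\sqrt{L/T}\Big\}.$$

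**Hypotheses.** For each $\phi$, divide the range of every mean reward and every transition probability into $ST$ equal intervals. From each resulting box that contains an MDP on $\mathcal S_\phi$ with condition number at most $\kappa$, pick one such MDP. This gives a set $I$ of pairs $i=(\phi_i,M_i)$, with $|I|\le|\Phi|(ST)^{2S^2A}$.

**Discrepancy.** Consider two MDPs of condition number at most $\kappa$, with state sets $\mathcal X$ and $\mathcal Y$ regarded as disjoint. For any two states put $g_a(u,v)=\min\{g(u,a),g(v,a)\}$. Define $d:\mathcal X\times\mathcal Y\to[0,1]$ by
$$d(x,y)=\max_a\big\{\lambda W_a(x,y)-\theta g_a(x,y)\big\},\tag{2}$$
$$W_a(x,y)=|r(x,a)-r(y,a)|+\min\mathbb E\,d(x',y').\tag{3}$$
The minimum is over couplings of $x'\sim p(\cdot|x,a)$ and $y'\sim p(\cdot|y,a)$. The right side of (2) is a $\lambda$-contraction on $[0,1]$-valued functions, so $d$ exists and is unique. The definition is symmetric in the two MDPs. For two copies of one MDP, the identity coupling shows that $d$ and $W_a$ vanish on the diagonal.

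At time $t$, let $d_{ij}$ and $W_{ij}(a)$ denote these quantities for $M_i,M_j$ at the states $\phi_i(h_t),\phi_j(h_t)$. Let $d'_{ij}$ be the value of $d_{ij}$ at time $t+1$. Let $\gamma_i(a)\in[0,1]$ be $\theta$ times the gap of $a$ at $\phi_i(h_t)$ in $M_i$.

**Bets.** Fix an unordered pair $\{i,j\}$ with current states $x,y$, and let $a=a_t$. By linear programming duality there are functions $\alpha,\alpha'$ with $\alpha(x')+\alpha'(y')\le d(x',y')$ such that $p_{x,a}\alpha+p_{y,a}\alpha'$ equals the minimum in (3). After increasing each in turn as far as the constraint allows, both have span at most 1. Let $\varsigma$ be the sign of $r(x,a)-r(y,a)$. The prediction errors of $i$ and $j$ in their bet are
$$e_{ij}=\varsigma\,(r(x,a)-r_t)+p_{x,a}\alpha-\alpha(\phi_i(h_{t+1})),$$
$$e_{ji}=\varsigma\,(r_t-r(y,a))+p_{y,a}\alpha'-\alpha'(\phi_j(h_{t+1})).$$
Both lie in $[-2,2]$. Whatever the environment does,
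$$e_{ij}+e_{ji}\ge W_{ij}(a_t)-d'_{ij}.\tag{4}$$
So a disagreement must produce either a prediction error now or a discrepancy at the next step. We set $e_{ii}=0$.

**Algorithm 1: Pairwise Model Betting (PMB).** Start with $w_i=1/|I|$ for all $i$, and $\varepsilon_1=\varepsilon$. For $t=1,\dots,T$:

1. Let $\bar\gamma(a)=\sum_jw_j\gamma_j(a)$, let $a^\circ$ minimize $\bar\gamma$, and put $\hat\gamma(a)=\bar\gamma(a)-\bar\gamma(a^\circ)$.
2. Choose $a_t=a$ with probability $\dfrac{\varepsilon_t}{A(\varepsilon_t+\hat\gamma(a))}$ for each $a\ne a^\circ$, and $a_t=a^\circ$ otherwise.
3. Set $\varepsilon_{t+1}=\varepsilon+\big(\varepsilon_t+\hat\gamma(a_t)\big)/4$.
4. Set the stakes $\xi_{ij}=\min\{\varepsilon_{t+1},W_{ij}(a_t)\}/48$.
5. Observe $r_t,o_{t+1}$. Simultaneously replace each $w_i$ by $w_i(1+Z_i)$, where $Z_i=\sum_jw_j\xi_{ij}(e_{ji}-e_{ij})$.

By induction $\varepsilon\le\varepsilon_t\le1$ and $|Z_i|\le1/12$. The payments are antisymmetric, so $w$ remains a probability vector.

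## 4. Main results

**Theorem 1.** *Let $\kappa\ge\kappa^\star$. Started from any history, PMB satisfies, with probability at least $1-\delta$,*
$$\max_{t\le T}\Delta(\phi^\star,t)\le100\,K^{2S+1}\sqrt{LT}.$$

OMS does not need to know the diameter. Knowledge of the condition number can also be dispensed with.

**Theorem 2.** *There is an algorithm with inputs $\Phi,T,\delta$ only whose regret is, with probability at least $1-\delta$, at most*
$$(SA\kappa^\star)^{O(S)}\sqrt{T\log(2|\Phi|T/\delta)}.$$

The next statement describes the scope of these bounds.

**Proposition 1.** *(a) Suppose that every deterministic stationary policy has a state whose expected hitting time from each state is at most $\tau$, where $\tau\ge1$. Then $\kappa(M)\le2\tau$.*

*(b) A communicating MDP has finite condition number if and only if its bias is unique up to an additive constant.*

Part (a) applies to every unichain MDP. If all deterministic stationary policies have mixing time at most $t_{\rm mix}$, one can take $\tau=2S\,t_{\rm mix}\lceil\log_22S\rceil$, using a state of stationary mass at least $1/S$. The constant in Theorem 2 is then $(SA\,t_{\rm mix})^{O(S)}$. For fixed communicating transitions, the uniqueness in (b) holds for almost every reward vector (Akian et al., 2018).

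**Theorem 3.** *Let $S\ge7$ be odd, $A\ge3$, $\kappa\ge16S^2$, $N\ge\max\{2,T^2\}$ and $T\ge\kappa^{2S}\log N$. There is a set of $N$ models with $S$ states each that has the following property. For every algorithm there is an environment in which some model $\phi^\star$ is Markov, with condition number at most $\kappa$ and diameter at most $S$, and*
$$\mathbb E\,\Delta(\phi^\star,T)\ge\frac1{36S}\Big(\frac{\kappa}{S^2}\Big)^{(S-5)/4}\sqrt{T\log N}.$$

Take $\delta=1/T$ in Theorem 1. In the range of Theorem 3, and for $\kappa\ge(SA)^8$, the minimax expected regret is therefore
$$\kappa^{\Theta(S)}\sqrt{T\log|\Phi|}.$$

**Comparison with OMS.** The bound for OMS has polynomial constants, covers all communicating MDPs, and is better for small sets of models. It becomes trivial at $|\Phi|\ge T$. For fixed $S,A,\kappa$, Theorem 1 gives sublinear regret as long as $\log|\Phi|=o(T)$. So the factor $\sqrt{|\Phi|}$ is not optimal on these classes, and no structure in $\Phi$ is needed to remove it. On the other hand, letting $\kappa$ grow in Theorem 3 shows that a bound of order $\sqrt{T\log(|\Phi|T)}$ cannot have a constant depending only on $S$, $A$ and the diameter.

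The proof also covers a countable $\Phi$ with a prior $\pi$. Divide the initial wealth $\pi(\phi)$ equally among the hypotheses that use $\phi$, and take $\varepsilon=T^{-1/2}$ with $T\ge4$. Inequality (14) below then gives regret at most $100K^{2S+1}L\sqrt T$, with $1/\pi(\phi^\star)$ in place of $|\Phi|$ in $L$. This is linear in the description length of $\phi^\star$.

## 5. Regret analysis of the PMB strategy

Sections 5.1 and 5.2 are about finite MDPs only, and show that the discrepancy controls differences between gaps. Section 5.3 shows that the bets keep the discrepancy to the true hypothesis small. Section 5.4 removes the knowledge of $\kappa$.

### 5.1. Properties of the condition number

**Proof of Proposition 1.** Let $e=\mathrm{sp}(\mathsf B_0f-f)$. The function $\mathsf B_0f-f$ is nonpositive where $f$ is largest and nonnegative where $f$ is smallest. Hence $|\mathsf B_0f-f|\le e$.

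(a) Shift $f$ so that $\max f=-\min f=c$. Consider the policy that attains the maximum in $\mathsf B_0f$ where $f>0$ and takes an optimal action elsewhere. Its transition matrix $P$ satisfies $Pf\ge f-e$ where $f>0$, and $Pf\le f+e$ elsewhere. So the positive and negative parts of $f$ satisfy $f_\pm\le Pf_\pm+e$ everywhere. One of them vanishes at the state given by the assumption. Optional stopping at that state yields $c\le\tau e$, which is (1) with $\kappa=2\tau$.

(b) Uniqueness is clearly necessary. Suppose it holds, so that the piecewise affine map $f\mapsto\mathsf B_0f-f$ vanishes exactly on the constants. For a piecewise affine map, the distance to a nonempty zero set is at most a constant times the residual, provided the residual is below some $e_0>0$ (Robinson, 1981). This gives (1) for $e\le e_0$.

For larger $e$, note that $p_{s,a}f\le f(s)+e+\max g$ for all $s,a$. Travelling from a minimizer of $f$ to a maximizer shows that $\mathrm{sp}(f)$ is at most the diameter times $e+\max g$. This is at most a constant times $e$ when $e>e_0$. ∎

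We use the condition number through the following lemma.

**Lemma 1.** *Let $\kappa(M)\le\kappa$. Let $F,G\ge0$ satisfy $\max F=\max G=c$ and $F+G\le c$. If, for some $\beta\ge0$,*
$$\mathsf B_0(-F)\le-F+\beta\quad\text{and}\quad\mathsf B_0G\ge G-\beta,$$
*then $c\le16\kappa\beta$.*

*Proof.* Put $\mu=1/(4\kappa)$, and let $f$ be the fixed point of the monotone contraction $\mathsf Cf=-\mu F+(1-\mu)\mathsf B_0f$. Then $-c\le f\le0$, and so $\mathsf B_0f-f=\mu(F+\mathsf B_0f)$ takes values in $[-\mu c,\mu c]$. By (1), $\mathrm{sp}(f)\le c/2$.

The function $f^+=-F+\beta/\mu$ satisfies $\mathsf Cf^+\le f^+$. Since $-F\ge G-c$, the function $f^-=G-c-\beta/\mu$ satisfies $\mathsf Cf^-\ge f^-$. Therefore $f^-\le f\le f^+$. It follows that $\max f\ge-\beta/\mu$ and $\min f\le-c+\beta/\mu$. Hence $c-8\kappa\beta\le c/2$. ∎

### 5.2. Small discrepancy forces similar gaps

**Lemma 2.** *For two MDPs with at most $S$ states each and condition numbers at most $\kappa$, and for all $x\in\mathcal X$, $y\in\mathcal Y$ and actions $a$,*
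$$\theta g(x,a)\le2\theta g(y,a)+d(x,y),$$
*and the same holds with $x$ and $y$ exchanged.*

The gaps describe an infinite undiscounted future, while $d$ discounts by $\lambda<1/A$. The proof connects the two by an induction over at most $2S$ scales.

*Proof.* Put $n=2S$ and $C=K^n$. The choice of $K$ gives
$$K\ge192n\kappa/\lambda,\qquad8C\theta/\lambda\le1/n.\tag{5}$$
Fix $(x_0,y_0)\in\mathcal X\times\mathcal Y$ and put $d_0=d(x_0,y_0)$.

**Scales.** Regard $d$ as edge weights on the complete bipartite graph on $\mathcal X\cup\mathcal Y$. Let $\tilde d(u,v)$ be the minimum, over paths from $u$ to $v$, of the largest weight on the path, with $\tilde d(u,u)=0$. For each $z\ge0$, the relation $\tilde d\le z$ is an equivalence relation. For $z,\zeta>d_0$ define
$$\omega(z)=\max_{\mathcal P,\mathcal Q\in\{\mathcal X,\mathcal Y\}}\mathrm{sp}\big\{b(u)-b(v):u\in\mathcal P,\ v\in\mathcal Q,\ \tilde d(u,v)\le z\big\},\qquad\Lambda(\zeta)=\sup_{z\ge\zeta}\frac{\omega(z)}z.$$
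All four sets are nonempty. Since $\omega\le2\kappa$, we have $\Lambda(\zeta)\le C$ for large $\zeta$. Since $\omega$ is nondecreasing, $\Lambda(\zeta)\le2\Lambda(2\zeta)$. We will show that
$$\Lambda(\zeta)\le2C\quad\Longrightarrow\quad\Lambda(\zeta)\le C.\tag{6}$$
By repeated halving, this gives $\Lambda(\zeta)\le C$ for every $\zeta>d_0$.

So assume $\Lambda(\zeta)\le2C$. Write $\rho_{\mathcal P}$ for the optimal average reward of the MDP on $\mathcal P$. For $u\in\mathcal P$, $v\in\mathcal Q$ and any coupling $(u',v')$ of their successors under $a$, the definition of the gaps gives
$$[b(u)-b(v)]-\mathbb E[b(u')-b(v')]-g(u,a)+g(v,a)+\rho_{\mathcal P}-\rho_{\mathcal Q}=r(u,a)-r(v,a).\tag{7}$$

**Control along an edge.** Let $z\ge\zeta$ and $d(x,y)\le z$. For any $(x',y')$, the numbers $b(x)-b(y)$ and $b(x')-b(y')$ differ by at most $2C(z+d(x',y'))$. Use (7) with the optimal coupling in (3). Since (2) gives $\lambda W_a(x,y)\le z+\theta g_a(x,y)$, we get
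$$|g(x,a)-g(y,a)-(\rho_{\mathcal X}-\rho_{\mathcal Y})|\le2C\big(z+W_a(x,y)\big)\le\frac{4C}\lambda\big(z+\theta g_a(x,y)\big).$$
Apply this to $(x_0,y_0)$, once with an action optimal at $x_0$ and once with an action optimal at $y_0$. This shows $|\rho_{\mathcal X}-\rho_{\mathcal Y}|\le4Cz/\lambda$. With (5), every edge of weight at most $z$ therefore satisfies
$$\theta\,|g(x,a)-g(y,a)|\le\big(z+\theta g_a(x,y)\big)/n.\tag{8}$$

**Control along a path.** Let $z\ge\zeta$ and $\tilde d(u,v)\le z$. Join $u$ and $v$ by a path of fewer than $n$ edges, each of weight at most $z$. By (8), the quantity $z+\theta g(\cdot,a)$ grows by a factor of at most $1+1/n$ across an edge. Starting from the endpoint with the smaller gap, we see that it is at most $3(z+\theta g_a(u,v))$ on the whole path. Hence each edge has $W_a\le3(z+\theta g_a(u,v))/\lambda$.

Glue the optimal couplings of consecutive edges together. The successors again form a walk in the bipartite graph, so we obtain a coupling with
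$$|r(u,a)-r(v,a)|+\mathbb E\,\tilde d(u',v')\le\frac{3n}\lambda\big(z+\theta g_a(u,v)\big).\tag{9}$$

**From one scale to the next.** Let $z_1=\zeta$, and let $z_2<\dots<z_m$ be the values of $\tilde d$ above $\zeta$. Each of these values merges equivalence classes, so $m\le n$. For $0\le k\le m$, let $\Lambda_k$ be the largest of 1 and the numbers $\omega(z_l)/z_l$ with $l>k$. Then $\Lambda_m=1$, $\Lambda_k\le2C$ and $\Lambda(\zeta)\le\Lambda_0$.

Fix $k\ge1$ and call a pair *near* if $\tilde d\le z_k$. Choose $\mathcal P,\mathcal Q$ attaining $\omega(z_k)$, and put $c=\omega(z_k)/2$. On $\mathcal P\times\mathcal Q$ let $f(u,v)$ be $b(u)-b(v)$ minus a constant, chosen so that $f$ has maximum $c$ and minimum $-c$ on near pairs. On the other pairs $|f|\le\omega(\tilde d)\le\Lambda_k\tilde d$. Let $f^\circ$ equal $f$ on near pairs and $0$ elsewhere.

Put $\beta=3n\Lambda_kz_k/\lambda$. By (5), $3n\Lambda_k\theta/\lambda\le1$. So (7) and (9) give, for every near pair and every action,
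$$\big|f(u,v)-\mathbb Ef^\circ(u',v')-g(u,a)+g(v,a)+\rho_{\mathcal P}-\rho_{\mathcal Q}\big|\le\beta+g_a(u,v).\tag{10}$$
At a near pair with $f=c$ and an action optimal at $u$, this gives $\rho_{\mathcal P}-\rho_{\mathcal Q}\le\beta$. At a near pair with $f=-c$ and an action optimal at $v$, it gives $\rho_{\mathcal P}-\rho_{\mathcal Q}\ge-\beta$.

On $\mathcal P$ define
$$F(u)=\max_{v\in\mathcal Q}f^\circ(u,v)_+,\qquad G(u)=\max_{v\in\mathcal Q}\big(-f^\circ(u,v)\big)_+ .$$
Both have maximum $c$. We check the other assumptions of Lemma 1, with $2\beta$ in place of $\beta$.

- If $F(u)$ and $G(u)$ are both positive, their sum is $b(v_2)-b(v_1)$ for some $v_1,v_2\in\mathcal Q$ near $u$, and hence near each other. The set for $(\mathcal Q,\mathcal Q)$ in the definition of $\omega(z_k)$ is symmetric about zero, so this sum is at most $c$. Thus $F+G\le c$ everywhere.
- For every $a$ we have $F(u)\le p_{u,a}F+g(u,a)+2\beta$. This is trivial if $F(u)=0$. Otherwise use (10) at the maximizing $v$, together with $g_a(u,v)\le g(v,a)$. Thus $\mathsf B_0(-F)\le-F+2\beta$.
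- For some $a$ we have $G(u)\le p_{u,a}G-g(u,a)+2\beta$. If $G(u)=0$, take $a$ optimal at $u$. Otherwise use (10) at the maximizing $v$, with $a$ optimal at $v$. Thus $\mathsf B_0G\ge G-2\beta$.

Lemma 1 gives $c\le32\kappa\beta$. By (5) this implies $\omega(z_k)/z_k\le K\Lambda_k$, and so $\Lambda_{k-1}\le K\Lambda_k$.

**Putting all steps together.** We obtain $\Lambda_0\le K^m\le C$, which proves (6). Hence (8) holds at $(x_0,y_0)$ for every $z>d_0$. Letting $z$ decrease to $d_0$ proves the lemma. ∎

### 5.3. Proof of Theorem 1

If $L>T/4$ the bound is trivial, so let $\varepsilon=\sqrt{L/T}$. Let $\star$ be the hypothesis that uses $\phi^\star$ and the representative of the box containing $M(\phi^\star)$. Its mean rewards are correct up to $1/T$, and its transition laws are correct up to $1/T$ in $\ell_1$.

Write $d_j,d'_j,W_j,\xi_j$ for the quantities of the pair $(\star,j)$, and put $\bar d=\sum_jw_jd_j$. We suppress the time index where possible, and sums over $t$ run from 1 to $T$. Averaging Lemma 2 over $j$ gives $\bar\gamma\le2\gamma_\star+\bar d$ and $\gamma_\star\le2\bar\gamma+\bar d$. The first inequality implies $\bar\gamma(a^\circ)\le\bar d$. Therefore
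$$\hat\gamma\le2\gamma_\star+\bar d,\qquad\gamma_\star\le2\hat\gamma+3\bar d.\tag{11}$$

We use two standard bounds for adapted variables $Y_t\in[0,1]$ with conditional means $\mu_t$. Each of
$$\sum_tY_t\le2\sum_t\mu_t+L,\qquad\sum_t\mu_t\le2\sum_tY_t+2L$$
holds with probability at least $1-\delta/4$. They follow from Markov's inequality and the conditional bounds $\mathbb Ee^{Y_t}\le e^{2\mu_t}$ and $\mathbb Ee^{-Y_t}\le e^{-\mu_t/2}$.

**The cost of exploration.** The conditional mean of $\hat\gamma(a_t)$ is at most $\varepsilon_t$. So $\sum_t\hat\gamma(a_t)\le2\sum_t\varepsilon_t+L$ with probability at least $1-\delta/4$. Summing step 3 of the algorithm then gives
$$\sum_t\varepsilon_t\le4\varepsilon T+L,\qquad\sum_t\hat\gamma(a_t)\le8\varepsilon T+3L.\tag{12}$$

To control $\bar d$, put $H_z(x)=x\min\{z,x\}$ and define, with the weights held at the start of step $t$,
$$U_t=\sum_jw_jH_{\varepsilon_{t+1}}(W_j(a_t))\in[0,2],\qquad V_t=\sum_jw_jH_{\varepsilon_t}(d_j)\in[0,1].$$
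We bound each of these sequences in terms of the other.

**The wealth of the true hypothesis.** Put $\bar\xi=\sum_jw_j\xi_j$ and $E_t=\sum_jw_j\xi_je_{\star j}$. By (4),
$$Z_\star\ge\sum_jw_j\xi_j\big(W_j(a_t)-d'_j\big)-2E_t.$$
Also $\log(1+Z_\star)\ge Z_\star-Z_\star^2\ge Z_\star-16\bar\xi^2$. Since wealth never exceeds 1, we have $\sum_t\log(1+Z_\star)\le\log|I|$.

Given $(h_t,a_t)$, the stakes and the dual functions are fixed. By the Markov property of $\phi^\star$, the conditional mean of $E_t$ is at most $2\bar\xi/T$. Moreover $|E_t|\le2\bar\xi$. Hoeffding's lemma and Markov's inequality give, with probability at least $1-\delta/4$,
$$\sum_t2E_t\le1+8\sum_t\bar\xi^2+\log(4/\delta).$$
By Jensen's inequality, $24\bar\xi^2\le\frac12\sum_jw_j\xi_jW_j(a_t)$. Combining these bounds,
$$\sum_t\sum_jw_j\min\{\varepsilon_{t+1},W_j(a_t)\}\big(\tfrac12W_j(a_t)-d'_j\big)\le48L.$$

For nonnegative $z,W,x$ we have $x\min\{z,W\}\le\frac14H_z(W)+4H_z(x)$, as one sees from the cases $x\le W/4$ and $x>W/4$. A weight is at most twice its updated value. Since $V_{T+1}\le1$ and $L\ge2$, it follows that
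$$\sum_tU_t\le192L+32\sum_tV_{t+1}\le208L+32\sum_tV_t.\tag{13}$$

**Discrepancies are tested.** Fix $t$ and $j$, and let $a$ attain the maximum in (2) for the pair $(\star,j)$. Put $W=W_j(a)$ and $m=\min\{\gamma_\star(a),\gamma_j(a)\}$, so that $\lambda W=d_j+m$. Lemma 2 gives $\gamma_\star(a)\le2m+d_j$. By (11),
$$\hat\gamma(a)\le4m+2d_j+\bar d\le W+\bar d.$$
The action $a$ has probability at least $\varepsilon_t/(A(\varepsilon_t+\hat\gamma(a)))$. If it is chosen, then $\varepsilon_{t+1}\ge(\varepsilon_t+\hat\gamma(a))/4$. Using $W\ge d_j/\lambda\ge d_j$, we get
$$\mathbb E\big[H_{\varepsilon_{t+1}}(W_j(a_t))\mid h_t\big]\ge\frac{\varepsilon_tW}A\min\Big\{\frac14,\frac W{\varepsilon_t+\bar d+W}\Big\}\ge\frac1{4A\lambda}\cdot\frac{\varepsilon_td_j^2}{\varepsilon_t+\bar d+d_j}.$$

The $w$-average of the last fraction is at least $V_t/3$. If $\bar d\le\varepsilon_t$, this holds term by term. If $\bar d>\varepsilon_t$, the Cauchy–Schwarz inequality bounds the average below by $\varepsilon_t\bar d^2/(\varepsilon_t+2\bar d)\ge\varepsilon_t\bar d/3\ge V_t/3$.

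Thus $\mathbb E[U_t\mid h_t]\ge\frac{1000}{12}V_t$. Apply the second concentration bound to $U_t/2$. Outside a further event of probability $\delta/4$, (13) gives
$$\tfrac{1000}{12}\sum_tV_t\le2\sum_tU_t+4L\le420L+64\sum_tV_t.$$
Hence $\sum_tV_t\le22L$.

**Putting all steps together.** Since $x\le z+H_z(x)/z$, we have $\bar d\le\varepsilon_t+V_t/\varepsilon$. By (11) and (12),
$$\sum_t\gamma_\star(a_t)\le28\varepsilon T+9L+66L/\varepsilon.\tag{14}$$
With our choice of $\varepsilon$, this is at most $99\sqrt{LT}$.

Let $r,p,\rho,b,g$ belong to the MDP of the hypothesis $\star$, and put $s_t=\phi^\star(h_t)$. Then
$$\rho-r_t=g(s_t,a_t)+b(s_{t+1})-b(s_t)+\big[r(s_t,a_t)+p_{s_t,a_t}b-r_t-b(s_{t+1})\big].\tag{15}$$
The bracket has conditional mean at most $2\kappa/T$ and conditional range at most $2\kappa$. By the maximal Azuma–Hoeffding inequality, all its partial sums are at most $2\kappa+2\kappa\sqrt{LT}$ with probability at least $1-\delta/4$.

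The Bellman operator of $M(\phi^\star)$ maps $b$ to at most $b+\rho+2\kappa/T$, so $\rho^\star\le\rho+2\kappa/T$. The gaps are nonnegative, so summing (15) gives, for all $t\le T$,
$$\Delta(\phi^\star,t)\le99\,\theta^{-1}\sqrt{LT}+7\kappa\sqrt{LT}\le100\,\theta^{-1}\sqrt{LT}.$$
We have excluded four events, each of probability at most $\delta/4$. ∎

### 5.4. Proof of Theorem 2

We choose $\kappa$ by testing the collected rewards, in the manner of OMS. Replace $\delta$ by $\delta/(2T)$ in PMB and in $L$, and put $R=\sqrt{LT}$. *Level $m$* is PMB with $\kappa$ chosen so that $100K^{2S+1}=2^m$. If this $\kappa$ is below 1, the level acts arbitrarily. Let $m^\star$ be the first level with $\kappa\ge\kappa^\star$, so that $2^{m^\star}=(SA\kappa^\star)^{O(S)}$.

**The procedure.** Start with $\hat\rho=0$, and run the following two phases until time $T$.

1. For $m=\lfloor\log_{16}T\rfloor,\dots,1$, run level $m$ with horizon $\ell_m=\lfloor T/16^m\rfloor$. Abort the run if its reward after some $k$ steps is below $k\hat\rho-R$. If it finishes with average reward $\bar r$, replace $\hat\rho$ by $\max\{\hat\rho,\ \bar r-2^m\sqrt{L/\ell_m}\}$.
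2. For $m=1,2,\dots$, run level $m$ with horizon $T$. Abort the run if its reward after some $k$ steps is below $k\hat\rho-2^{m+1}R$.

**Analysis.** There are at most $T$ runs. With probability at least $1-\delta$, two statements hold for all of them, where $\ell$ denotes the horizon of the run. First, a run at level $m\ge m^\star$ never has regret above $2^m\sqrt{L\ell}$, by Theorem 1. Second, a finished run collects at most $\ell\rho^\star+2^{m^\star}\sqrt{L\ell}$. This follows from (15) for $M(\phi^\star)$ and the Azuma–Hoeffding inequality.

We may assume $T\ge16^{m^\star}$, since otherwise the regret is at most $4^{m^\star}\sqrt T$. By induction, the first-phase runs with $m\ge m^\star$ keep $\hat\rho\le\rho^\star$, have regret at most $2^{-m}R$, and are not aborted. From the end of the run at level $m^\star$ onwards,
$$|\hat\rho-\rho^\star|\le2^{m^\star+1}\sqrt{L/\ell_{m^\star}}\le3\cdot8^{m^\star}R/T.$$
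Hence level $3m^\star+2$ is never aborted in the second phase, and there are at most $4m^\star+2$ further runs. Each passes its test until its last step, so each has regret at most $12\cdot8^{m^\star}R$. The total is $O(m^\star8^{m^\star}R)$, as claimed. ∎

## 6. Proof of the lower bound

Write $S=2k+1$ and set
$$n=\lfloor\kappa/S^2\rfloor,\quad\ell=kn+1,\quad q=(n+1)^{-k},\quad J=\lceil6Tq\rceil,\quad\eta=\sqrt{\frac{\log N}{80J}}.$$
The assumptions give $n\ge16$, $k\ge3$, $q\ell\le1/100$ and $T\ge q^{-3}\log N$. In particular $J\ge6\log N$, $2J+1\le13Tq$ and $N\ge10^{20}$.

**The MDP.** The states are a *top* state, regarded as level $k$, and the pairs of a level in $\{0,\dots,k-1\}$ and a key in $\{0,1\}$. A fresh uniform key is drawn at every step.

- Below the top, playing the key raises the level by one with probability $1/n$ and otherwise keeps it. Playing the other bit leads to level 0. Both actions give a Bernoulli$(1/2)$ reward.
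- At the top, either bit gives a Bernoulli$(1/2+\eta)$ reward and leads to level 0.
- Every other action is a *jump*. It gives reward 0 and leads to a uniformly random state.

The jump makes the diameter at most $S$. The optimality equation holds with $\rho^\star=1/2+\eta/\ell$ and bias $\eta nl/\ell$ at level $l$.

Call a jump, a wrong bit or a departure from the top a *restart*. Under any policy the expected time to the next restart is at most $\ell\le Sn/2$. Each restart leads to level 0 with key 0 with probability at least $1/S$. By Proposition 1, the condition number is at most $S^2n\le\kappa$.

**The environments.** The observation lists the states of $N$ copies of these dynamics. The copies start at level 0, receive the same actions, and use independent random seeds. The model $\phi_i$ reads copy $i$. In environment $i$ the rewards are generated by copy $i$, so $\phi_i$ is Markov. Let $\mathbb P_i$ be the law of the interaction, and let $\mathbb P_0$ be the law when $\eta$ is replaced by 0.

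Let $\sigma_i$ be the first time at which copy $i$ has visited the top $2J$ times, or $J$ jumps have been made, or time $T$ is reached. Let $\mathcal E_i$ be the event that the first of these conditions holds at $\sigma_i$.

**Few copies reach the top often.** A *climb* begins at time 1 or after a restart other than a jump. It succeeds if it reaches the top before the next restart. Each jump accounts for at most one visit, so on $\mathcal E_i$ copy $i$ has at least $J$ successful climbs.

Fix an action sequence in advance. Each bit then matches the key with probability $1/2$, so a climb succeeds with conditional probability at most $q$. A copy has at least $J$ successes with probability at most $\binom TJq^J\le2^{-J}$. The copies are independent, so the number $Y$ of such copies satisfies $\mathbb Ee^Y\le\exp(2N2^{-J})$.

Identifying all jumps, there are $3^T$ action sequences. By Jensen's inequality, the maximum of $Y$ over all of them has expectation at most $T\log3+2N2^{-J}$. This covers whichever sequence the learner chooses. Hence
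$$p_0:=\frac1N\sum_i\mathbb P_0(\mathcal E_i)\le4N^{-1/2}\le N^{-0.4}.$$

**Change of measure.** Up to time $\sigma_i$, the laws $\mathbb P_i$ and $\mathbb P_0$ differ only in at most $2J$ rewards. The Kullback–Leibler divergence of the stopped laws is therefore at most $2J\cdot4\eta^2=0.1\log N$. Put $p=\frac1N\sum_i\mathbb P_i(\mathcal E_i)$. Data processing and convexity give
$$p\log(1/p_0)-\log2\le0.1\log N,$$
and so $p\le1/2$.

**Putting all steps together.** The bias has span at most $\eta$, so the expected regret after $\sigma_i$ is at least $-\eta$. Up to $\sigma_i$, every step contributes $\eta/\ell$, every jump adds $1/2$, and every visit to the top subtracts at most $\eta$.

Outside $\mathcal E_i$, either $\sigma_i=T$ or there have been $J$ jumps. From $J^3\ge216T^2\log N$ we get $J/2\ge\eta T/\ell$. So the expected regret, averaged over $i$, is at least
$$\frac{\eta T}{2\ell}-(2J+1)\eta\ \ge\ \frac{\eta T}{3\ell}\ \ge\ \frac{\sqrt{T\log N}}{72\,\ell\sqrt q}\ \ge\ \frac{(n+1)^{k/2-1}}{36S}\sqrt{T\log N}.$$
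Here we used $J\le7Tq$ and $\ell\le S(n+1)/2$. Since $n+1\ge\kappa/S^2$ and $k/2-1=(S-5)/4$, Theorem 3 follows. ∎

## 7. Outlook

The exponent of $\kappa$ is determined only up to a constant factor: it is $2S+1$ in Theorem 1 and $(S-5)/4$ in Theorem 3. The lower bound is also stated only for $|\Phi|\ge T^2$. The upper bounds do not cover communicating MDPs whose bias is not unique, and Theorem 3 shows that they cannot extend uniformly to all MDPs of a given size and diameter.

The results are statistical. The constants are large, and PMB visits every pair of hypotheses at every step. It would be useful to know whether the bets can be run with an optimization oracle over $\Phi$, and which structure in the MDP makes the constant in Lemma 2 polynomial.
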